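# The Exact Noise Margin of Deterministic Support Tracking with Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slowly varying joint support can be tracked deterministically from noiseless multiple measurement vectors (MMV). This paper asks how much noise such a guarantee can survive, and how much of that tolerance is due to knowing the previous support. We determine the optimal noise margin, over all sensing matrices and all trackers, when the sparsity $k$, the number of snapshots $r$ and the number of sensors $m$ grow proportionally and the ambient dimension satisfies $m\ll n\ll m^{3/2}$. The previous support contributes nothing: memoryless thresholding with an explicit matrix is optimal even if only one index changes per frame. A positive margin is possible exactly when $r/k>4\gamma/(1+\gamma)^2$, where $\gamma=k/m$. The converse rests on a geometric theorem: in any highly redundant matrix, some column nearly equals $\sqrt m$ times a signed average of $k$ others, after a small sparse correction of the coefficients.

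## I. Introduction

Following a set of targets that changes over time is a basic task in radar, source localization and dynamic imaging. Recursive compressed sensing treats it by reusing the last support estimate [2], [3]. For example, modified-CS of Vaswani and Lu [2] seeks the signal that is sparsest outside the previous support, which relaxes the sampling condition when few indices change.

Kim, Lee and Ye [1] studied the MMV model

$$Y(t)=AX(t)+N(t),\qquad t=1,2,\dots,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ is fixed and $X(t)\in\mathbb R^{n\times r}$ has at most $k$ nonzero rows. Their noiseless guarantee is deterministic, in that one matrix serves every slow trajectory for all time. Their noisy guarantee uses a Gaussian matrix that is independent of the support.

This leaves a natural question. *If one matrix must serve every slow trajectory, what is the largest tolerable noise, and how much does slowness increase it?*

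The main contribution of this paper is an exact answer. Normalize the columns of $A$ to norm at most one. Let the active rows of $X(t)$ have norm at least one, let $\|X(t)\|\le\Lambda$, and let $k/m\to\gamma$. The optimal tolerable value of $\|N(t)\|$ then tends to

$$\epsilon_0=\frac12\Big[1-\sqrt\gamma\,\big(\Lambda+\sqrt{\Lambda^2-1}\big)\Big]_+ ,\tag{2}$$

whatever the speed of the support. We also show that without a bound on the amplitudes, a constant margin requires $m/k\to\infty$ as $n/m\to\infty$, although $o(k\log(n/k))$ sensors can suffice.

Section II reviews the known bounds. Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

### A. Notations and Mathematical Preliminaries

We write $\mathbf a_j$ for a column of $A$, $\mathbf x^i$ for a row of $X$, $\mathbf e_j$ for a standard basis vector, and ${}^*$ for the transpose. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|X\|_0$ counts nonzero rows. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. **Throughout, $\|\mathbf a_j\|\le1$ for all $j$.**

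**Definition 1.** Let $\sqrt{k/r}\le\Lambda\le\infty$. A matrix $X\in\mathbb R^{n\times r}$ is *admissible* if $\operatorname{rank}X=r$, $\|X\|_0\le k$, every nonzero row has norm at least one, and $\|X\|\le\Lambda$.

A signal with $k$ such rows necessarily has $\|X\|^2\ge k/r$. Conversely, every support of size between $r$ and $k$ carries an admissible signal, whose rows form a unit norm tight frame.

**Definition 2.** A *trajectory of speed $u$* is a sequence of admissible signals whose supports $S(t)$ start from a given set $S(0)$ and satisfy $|S(t)\,\triangle\,S(t-1)|\le u$. A *tracker* is any rule that estimates $S(t)$ from $S(0),Y(1),\dots,Y(t)$. It is *exact at level $\epsilon$* if it never errs on any trajectory when $\|N(t)\|\le\epsilon$ for all $t$. The *noise margin* $\epsilon^\star(A)$ is the supremum of the levels at which an exact tracker exists, or zero if there is none.

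## II. Noisy Support Recovery: A Review

The tracker in [1] is based on compressive MUSIC [4], which is closely related to subspace augmented MUSIC [5]. It deletes and adds indices by thresholding the distance of a column from a subspace spanned by the data and other columns. For $k/m\to\gamma$, $r/k\to\alpha$ and bounded $n/m$, Theorem 4 of [1] gives a finite SNR condition whenever

$$\gamma(1+\alpha)<1.\tag{3}$$

The condition does not involve $n/m$. Its proof treats inactive columns as independent of the data, so it does not cover all trajectories at once.

Uniform guarantees for a single frame follow from coherence or restricted isometry assumptions [5], [6]. Converses valid for every matrix are weaker. Sphere packing for Euclidean superimposed codes gives $m\gtrsim k\log(n/k)/\log k$ [7], [8]. When $n$ is polynomial in $k$, this only says $m\gtrsim k$. It also compares arbitrary pairs of supports, most of which a tracker never has to distinguish.

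The bound $m\gtrsim k\log(n/k)$ [9] concerns stable recovery of the amplitudes, and Theorem 3 below shows that it fails for the present problem. The converses in [10], [11] concern error probabilities under random noise. A related distinction between oblivious and adaptive models has recently been studied for single vector $\ell_\infty$ recovery [12]. To our knowledge, the optimal uniform margin has not been determined, with or without a previous support.

## III. Limits of Deterministic Support Tracking

### A. Bounded Amplitude Cases

**Definition 3.** In the *redundant large system model*, $m\to\infty$, $k/m\to\gamma\in(0,1)$, $r/k\to\alpha\in(0,1)$ and $n/m\to\infty$. The number $\Lambda\in(\alpha^{-1/2},\infty)$ is fixed. The speed $u\ge1$ and the initial support are arbitrary.

**Theorem 1.** *In the redundant large system model, let $\epsilon_0$ be given by (2).*

*(a) Every sequence of sensing matrices satisfies $\limsup\epsilon^\star(A)\le\epsilon_0$.*

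*(b) If $n=o(m^{3/2})$, there are explicit matrices with unit columns and coherence $\mu=\max_{i\ne j}|\mathbf a_i^*\mathbf a_j|\le(1+o(1))/\sqrt m$. For every $0\le\epsilon<\epsilon_0$ and all large $m$, the rule*

$$\hat S(t)=\{j:\ \|Y(t)^*\mathbf a_j\|>\mu\sqrt k\,\Lambda+\epsilon\}\tag{4}$$

*is exact at level $\epsilon$.*

*Proof.* See Appendix A. ∎

Rule (4) is the 2-thresholding of [6], and the matrices are of the block design type used in [13]. The new statement is (a), which says that no combination of matrix design, memory and computation improves on them.

We have $\epsilon_0>0$ if and only if $\Lambda<(1+\gamma)/(2\sqrt\gamma)$. Hence some permitted $\Lambda$ gives a positive margin if and only if

$$\alpha>\frac{4\gamma}{(1+\gamma)^2}.\tag{5}$$

For small $\gamma$ this reads $m>(4+o(1))k^2/r$. The required number of sensors is thus inversely proportional to the number of snapshots, and independent of the speed.

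The converse follows from the next theorem.

**Theorem 2.** *Let $L=\log(n/m)\in[2,m]$, $\xi=L^{-1/4}\sqrt{\log(1+L)}$ and $1\le\ell\le k\le m$. For every $A$ there are an index $j$ and vectors $\mathbf s\in\{0,\pm1\}^n$, $\mathbf z\in\mathbb R^n$ with*

$$s_j=z_j=0,\qquad k-1\le\|\mathbf s\|_0\le k,\qquad|\operatorname{supp}\mathbf s\cup\operatorname{supp}\mathbf z|\le k+\ell,$$

*such that*

$$\|\mathbf z\|+\Big\|\mathbf a_j-A\Big(\frac{\sqrt m}{k}\mathbf s+\mathbf z\Big)\Big\|\le C\,\frac{m\,\xi}{\sqrt{k\ell}}.\tag{6}$$

*Proof.* See Appendix B. ∎

Since $\xi\to0$ as $n/m\to\infty$, some column is then nearly spanned by $\gamma m$ others, for any fixed $\gamma>0$. The coefficient norm $\sqrt{m/k}$ is asymptotically optimal, including its constant. Indeed, for the matrices of Theorem 1(b) and any $k$-sparse $\mathbf x$ with $x_j=0$, we have $\|\mathbf a_j-A\mathbf x\|\ge1-\mu\sqrt k\|\mathbf x\|$.

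Maurey's sampling method [14] alone leaves an error of size $\sqrt{m/k}\ge1$. To cancel it, we select a distribution on the columns for which sums of far fewer than $m$ terms are already close to one Gaussian law. The sampling error can then be exchanged for a much shorter sum.

Covariance determinants of tilted measures were used in [15], and the selection of a measure by an entropy cost is inspired by [16], [17]. The Gaussian approximation is a Stein kernel estimate in the spirit of [18], proved by a transport argument like that of [19].

Two further consequences show the role of the sensing matrix.

**Proposition 1.** *Consider the redundant large system model.*

*(a) If the columns are independent normalized Gaussian vectors, then $\epsilon^\star(A)\to0$ in probability.*

*(b) If the matrix at time $t$ may depend on $S(t-1)$, and $u\log n=o(m)$, then every level $\epsilon<1/2$ is achievable for large $m$.*

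*Proof.* See Appendix A. ∎

Thus the previous support does improve the margin when it can be fed back to the sensors.

### B. Unbounded Amplitude Cases

When $r\ll k$, the norm $\|X\|$ cannot stay bounded. We therefore also consider $\Lambda=\infty$, which includes the single snapshot problem.

**Theorem 3.** *Let $\Lambda=\infty$, $u\ge1$, $k\ge3$ and $1\le r<k$.*

*(a) If $k\le m$ and $L=\log(n/m)\in[2,m]$, then every $A$ satisfies*

$$m\ \ge\ \frac{\epsilon^\star(A)}{C}\cdot\frac{k\,L^{1/4}}{\sqrt{\log(1+L)}}.$$

*(b) If $k$ is large and $n\le k^{3/2}$, there is a matrix with $m=O(k\log k/\log\log k)$ and $\epsilon^\star(A)\ge1/24$.*

*Proof.* See Appendix C. ∎

For $n=\lfloor k^{3/2}\rfloor$, neither the packing order $k$ nor the restricted isometry order $k\log k$ is therefore correct. We have not closed the gap between (a) and (b), and the decoder in (b) is an exhaustive search.

## IV. Numerical Results

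The table evaluates (2) in the limit $\Lambda\downarrow\alpha^{-1/2}$, which corresponds to perfectly conditioned signals. The entries are values of the formula, not simulations. The convergence in $n/m$ guaranteed by (6) is slow.

| $\alpha=r/k$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| Critical $m/k$ in (3) | 1.90 | 1.75 | 1.50 | 1.25 | 1.10 |
| Critical $m/k$ in (5) | 1.92 | 3.00 | 5.83 | 13.93 | 37.97 |
| $\epsilon_0$ at $m/k=40$ | 0.390 | 0.363 | 0.309 | 0.205 | 0.013 |

Condition (3) becomes milder as snapshots are removed, whereas the requirement for a uniform guarantee diverges.

## V. Conclusion

We found the exact noise margin of deterministic MMV support tracking in the redundant large system model, for $n=o(m^{3/2})$. A slow trajectory can reach any support, and every sensing matrix has a support at which one new target is as hard to detect as the coherence bound predicts. Without feedback to the sensors, memoryless thresholding is therefore optimal. The exact margin for much larger $n$, and the exact order of $m$ for unbounded amplitudes, remain open.

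## Appendix A

Fix $\Lambda_0\in(\alpha^{-1/2},\Lambda)$. Put $c=\sqrt{\Lambda_0^2-1}$ and $\eta=\min\{1/2,\Lambda-\Lambda_0\}$.

**Lemma 1.** *In the redundant large system model, let $|T|=k-1$ and $j\notin T$. Let $\mathbf p$ be a unit vector supported on $T$ with $\|\mathbf p\|_\infty\to0$. Suppose that $\mathbf x$ is supported on $T$ and $\|\mathbf x-d\mathbf p\|\le\eta$ for some $d\in[0,\Lambda_0+c]$. Then, for large $m$,*

$$\epsilon^\star(A)\le\tfrac12\|\mathbf a_j-A\mathbf x\|.$$

*Proof.* Let $U$ consist of $r-1$ uniformly random orthonormal vectors that are supported on $T$ and orthogonal to $\mathbf p$. For $i\in T$, the squared norm of its $i$-th row is $1-p_i^2$ times a $\mathrm{Beta}(\frac{r-1}2,\frac{k-1-r}2)$ variable. This variable concentrates exponentially about a mean tending to $\alpha$. Since $\Lambda_0^2\alpha>1$, a union bound lets us fix $U$ so that every row of $\Lambda_0U$ indexed by $T$ has norm at least one.

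Let $b=\min\{\Lambda_0,c+d\}$, so that $c\le b\le\Lambda_0$ and $|b-d|\le c$. Define

$$X'=[\Lambda_0U,\ b\mathbf p],\qquad X=[\Lambda_0U,\ b\mathbf p+\mathbf e_j-\mathbf x].$$

The columns of $X'$ are orthogonal, with norms in $[c,\Lambda_0]$. The matrix $X$ is within $\eta$ of $[\Lambda_0U,\ (b-d)\mathbf p+\mathbf e_j]$, whose columns are orthogonal with norms in $[1,\Lambda_0]$. Hence $X'$ and $X$ are admissible, with supports $T$ and $T\cup\{j\}$.

Changing one index per frame and keeping the size in $[r,k]$, a trajectory reaches $T$ from $S(0)$ within $2k$ frames. It can then continue with either $X$ or $X'$. The observation $A(X+X')/2$ is consistent with both at noise level $\frac12\|\mathbf a_j-A\mathbf x\|$, so no tracker is exact at that level. ∎

*Proof of Theorem 1(a).* By restricting to a subset of the columns if necessary, assume $L\le m$, still with $\xi\to0$. Apply Theorem 2 with $\ell=\lceil k\xi\rceil$ and with $k-1-\ell$ in place of $k$. The right side of (6) is $O(\sqrt\xi)$.

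We obtain an index $j$, a set $T\not\ni j$ of size $k-1$, and a vector $\mathbf x_0$ supported on $T$ such that

$$\|\mathbf a_j-A\mathbf x_0\|\to0,\qquad\|\mathbf x_0-\gamma^{-1/2}\mathbf p\|\to0,\qquad\mathbf p=\mathbf s/\|\mathbf s\|.$$

Let $\lambda=\min\{1,\sqrt\gamma(\Lambda_0+c)\}$. Lemma 1 with $\mathbf x=\lambda\mathbf x_0$ and $d=\lambda/\sqrt\gamma$ gives $\limsup\epsilon^\star(A)\le(1-\lambda)/2$. Now let $\Lambda_0\uparrow\Lambda$. ∎

*Proof of Theorem 1(b).* Let $q\equiv3\pmod4$ be the largest prime with $q^2+q+1\le m$. The prime number theorem for progressions gives $q\sim\sqrt m$. Identify $q^2+q+1$ coordinates with the points of the projective plane of order $q$. On each line, place the $q+1$ normalized columns of Paley's Hadamard matrix of order $q+1$.

Vectors on the same line are orthogonal, and distinct lines meet in one point. This gives $(1+o(1))m^{3/2}$ unit vectors with coherence $1/(q+1)$. Keep any $n$ of them.

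Fix a frame with support $S$. If $j\notin S$, then $\|Y^*\mathbf a_j\|\le\mu\sqrt k\Lambda+\epsilon$. If $j\in S$, let $\mathbf v=(\mathbf x^j)^*/\|\mathbf x^j\|$. The $j$-th entry of $X\mathbf v$ is at least one, so its other entries have norm at most $\sqrt{\Lambda^2-1}$. Therefore

$$\|Y^*\mathbf a_j\|\ge\mathbf a_j^*Y\mathbf v\ge1-\mu\sqrt k\sqrt{\Lambda^2-1}-\epsilon .$$

This exceeds the threshold in (4) when $\epsilon<\epsilon_0$ and $m$ is large. ∎

*Proof of Proposition 1.* (a) Fix a large $\tau$. The events $\mathbf a_1^*\mathbf a_i\ge\tau/\sqrt m$, $i\ge2$, are independent and have probability bounded away from zero. Since $n/k\to\infty$, at least $k-1$ of them occur with probability tending to one.

Let $T$ contain the first $k-1$ such indices, and put $\mathbf x=\mathbf 1_T/\sum_{i\in T}\mathbf a_1^*\mathbf a_i$. Then $\|\mathbf x\|\le\tau^{-1}\sqrt{m/(k-1)}$. Given $\mathbf a_1$ and the inner products, the components of the other columns orthogonal to $\mathbf a_1$ are independent and centered. The conditional mean of $\|\mathbf a_1-A\mathbf x\|^2$ is therefore at most $\|\mathbf x\|^2$. Apply Lemma 1 with $d=0$ and $\mathbf p=\mathbf 1_T/\sqrt{k-1}$, and let $\tau\to\infty$.

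(b) Assign distinct vectors among $\mathbf e_1,\dots,\mathbf e_k$ to the indices in $S(t-1)$. For the other indices, use unit vectors in the last $m-k$ coordinates with restricted isometry constant $\delta_{2u}=o(1)$. Random vectors have this property because $u\log n=o(m-k)$.

Two candidate signals differ in at most $2u$ rows outside $S(t-1)$. If their supports differ, then $\|A(X-X')\|\ge\sqrt{1-\delta_{2u}}\,\|X-X'\|\ge1-o(1)$. Hence the consistent support is unique when $\epsilon<1/2$ and $m$ is large. ∎

## Appendix B

This appendix proves Theorem 2. We write $D$ for relative entropy, $\mathcal I$ for mutual information and $h$ for differential entropy. Set

$$w=\log(1+L),\qquad\sigma^2=\frac1{mL},\qquad\beta=\frac{4mw}{L}.$$

Then $1\le w\le\sqrt L$, and $\xi^2=w/\sqrt L$ lies in $[L^{-1/2},1]$. For a probability vector $\pi$ on the columns and a positive definite matrix $K$, let

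$$\Sigma_\pi=\sigma^2I+\sum_i\pi_i\mathbf a_i\mathbf a_i^*,\qquad\Psi(K)=\operatorname{tr}K-m-\log\det K .$$

**Lemma 2.** *There is a probability vector $\nu$ with $0<\nu_i\le e^{-L/2}/m$ such that, with $\Sigma=\Sigma_\nu$, every $\pi$ satisfies*

$$\Psi(\Sigma^{-1/2}\Sigma_\pi\Sigma^{-1/2})\le\beta D(\pi\|\nu).\tag{7}$$

*Proof.* Let $\nu$ minimize

$$F(\pi)=\log\det(\Sigma_\pi/\sigma^2)+\beta\sum_i\pi_i\log(n\pi_i).$$

Both terms are nonnegative. Comparison with the uniform vector and the AM–GM inequality give $F(\nu)\le mw$. The entropy term has infinite slope at the boundary of the simplex, so $\nu$ is interior. Hence, for some $\kappa$,

$$\mathbf a_i^*\Sigma^{-1}\mathbf a_i+\beta\log(n\nu_i)=\kappa\quad\text{for all }i.\tag{8}$$

Averaging over $\nu$ gives $\kappa\le m+F(\nu)\le2mw$. Thus $\log(n\nu_i)\le L/2$, which is the stated bound since $n=me^L$. Using (8) again,

$$F(\pi)-F(\nu)=\log\det(\Sigma^{-1}\Sigma_\pi)+\beta D(\pi\|\nu)-\operatorname{tr}\big(\Sigma^{-1}(\Sigma_\pi-\Sigma)\big).$$

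The left side is nonnegative, which proves (7). ∎

For an integer $q$, take independent $J_1,\dots,J_q\sim\pi$, $g_1,\dots,g_q\sim\mathcal N(0,1)$ and $\boldsymbol\zeta\sim\mathcal N(0,I_m)$. Define

$$\mathbf v_{\pi,q}=q^{-1/2}\sum_{i=1}^qg_i\mathbf a_{J_i},\qquad\mathbf y_{\pi,q}=\mathbf v_{\pi,q}+\sigma\boldsymbol\zeta,$$

and write $|\mathbf b|_\Sigma^2=\mathbf b^*\Sigma^{-1}\mathbf b$.

**Lemma 3.** *Suppose that $D(\pi\|\nu)\le1$ and $q\ge m\xi^2$, and let $\mathbf y=\mathbf y_{\pi,q}$. Then $\mathcal I(J_1;\mathbf y)\le\sqrt L/2$. Moreover, $\mathbf y$ can be coupled with $\boldsymbol\omega\sim\mathcal N(0,\Sigma)$ so that $\mathbb E|\mathbf y-\boldsymbol\omega|_\Sigma^2\le12m\xi^2$.*

*Proof.* Let $J=(J_1,\dots,J_q)$. The indices are independent and $\mathbb E\|\mathbf v_{\pi,q}\|^2\le1$, so the capacity of the Gaussian channel gives

$$q\,\mathcal I(J_1;\mathbf y)\le\mathcal I(J;\mathbf y)\le\frac m2\log\Big(1+\frac1{m\sigma^2}\Big)=\frac{mw}2 .$$

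This proves the first claim.

Put $\bar{\mathbf y}=\Sigma^{-1/2}\mathbf y$. Given $J$, this vector is centered Gaussian with covariance

$$K_J=\Sigma^{-1/2}\Big(\sigma^2I+\frac1q\sum_i\mathbf a_{J_i}\mathbf a_{J_i}^*\Big)\Sigma^{-1/2}.$$

Let $\pi_{\mathbf y}$ be the posterior law of $J_1$. By exchangeability, $K:=\mathbb E[K_J\mid\mathbf y]=\Sigma^{-1/2}\Sigma_{\pi_{\mathbf y}}\Sigma^{-1/2}$. Hence (7) gives

$$\mathbb E\Psi(K)\le\beta\big(\mathcal I(J_1;\mathbf y)+D(\pi\|\nu)\big)\le\tfrac32\beta\sqrt L=6m\xi^2.\tag{9}$$

Let $p$ be the density of $\bar{\mathbf y}$, which is positive, and let $\varphi$ be the standard Gaussian density. We use the Brenier–McCann theorem [20, Theorems 2.12 and 4.8]. It provides a convex $\phi$ with $\nabla\phi(\bar{\mathbf y})\sim\mathcal N(0,I)$, whose almost everywhere Hessian $H$ satisfies $p=\varphi(\nabla\phi)\det H$ almost everywhere. Since $\mathbb E\|\bar{\mathbf y}\|^2=\mathbb E\operatorname{tr}K$ and $h(\bar{\mathbf y})\le-\mathbb E\log\varphi(\bar{\mathbf y})$,

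$$\mathbb E\log\det H(\bar{\mathbf y})=h(\mathcal N(0,I))-h(\bar{\mathbf y})\ge-\tfrac12(\mathbb E\operatorname{tr}K-m).\tag{10}$$

Now integrate by parts conditionally on $J$. There is no boundary term, because $\nabla\phi$ is square integrable under each of the finitely many Gaussian components. The distributional Hessian of $\phi$ dominates $H$, so

$$\mathbb E\,\bar{\mathbf y}^*\nabla\phi(\bar{\mathbf y})\ge\mathbb E\operatorname{tr}(K_JH)=\mathbb E\operatorname{tr}(KH)\ge m+\mathbb E\log\det K+\mathbb E\log\det H.$$

The last step applies $t\ge1+\log t$ to the eigenvalues of $KH$. Together with (10), this yields

$$\mathbb E\|\bar{\mathbf y}-\nabla\phi(\bar{\mathbf y})\|^2=\mathbb E\operatorname{tr}K+m-2\,\mathbb E\,\bar{\mathbf y}^*\nabla\phi(\bar{\mathbf y})\le2\,\mathbb E\Psi(K).$$

Take $\boldsymbol\omega=\Sigma^{1/2}\nabla\phi(\bar{\mathbf y})$ and use (9). ∎

The cost of cancelling a vector with $\ell$ columns is measured by the norm

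$$\|\mathbf b\|_\diamond=\min_{\mathbf x}\big\{\|\mathbf b-A\mathbf x\|+\|\mathbf x\|+\|\mathbf x\|_1/\sqrt\ell\big\}\le\|\mathbf b\|.$$

We need two properties of it. First,

$$\|\mathbf b\|_\diamond\le3|\mathbf b|_\Sigma/\sqrt\ell.\tag{11}$$

To see this, take $x_i=\nu_i\mathbf a_i^*\Sigma^{-1}\mathbf b$. Then $\mathbf b-A\mathbf x=\sigma^2\Sigma^{-1}\mathbf b$ has norm at most $\sigma|\mathbf b|_\Sigma$. Since $\sum_i\nu_i(\mathbf a_i^*\Sigma^{-1}\mathbf b)^2\le|\mathbf b|_\Sigma^2$, we also have $\|\mathbf x\|_1\le|\mathbf b|_\Sigma$ and $\|\mathbf x\|\le|\mathbf b|_\Sigma/\sqrt m$.

Second, for every $\mathbf b$ there is an $\ell$-sparse $\hat{\mathbf x}$ with

$$\|\hat{\mathbf x}\|+\|\mathbf b-A\hat{\mathbf x}\|\le2\|\mathbf b\|_\diamond.\tag{12}$$

This is Maurey's argument [14]. Let $\mathbf x$ attain the minimum. Average $\ell$ independent copies of $\|\mathbf x\|_1\operatorname{sign}(x_i)\mathbf e_i$, where $i$ is drawn with probability proportional to $|x_i|$. The average satisfies $\mathbb E(\|\hat{\mathbf x}-\mathbf x\|^2+\|A(\hat{\mathbf x}-\mathbf x)\|^2)\le2\|\mathbf x\|_1^2/\ell$, which implies (12) for some outcome.

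**Lemma 4.** *If $D(\pi\|\nu)\le1$ and $k\ge m\xi^2$, then $\mathbb E\|\mathbf v_{\pi,k}\|_\diamond\le C\xi\sqrt{m/\ell}$.*

*Proof.* Let $q=\lceil m\xi^2\rceil\le\min\{m,2m\xi^2\}$ and $\mathbf y=\mathbf y_{\nu,q}$. By Lemma 3 and (11), both $\mathbb E\|\mathbf y_{\pi,k}\|_\diamond$ and $\mathbb E\|\mathbf y\|_\diamond$ are within $C\xi\sqrt{m/\ell}$ of $\mathbb E\|\boldsymbol\omega\|_\diamond$. Also $\mathbb E\|\sigma\boldsymbol\zeta\|\le L^{-1/2}\le\xi$. It therefore suffices to bound $\mathbb E\|\mathbf y\|_\diamond$.

Write $\mathbf y=A\mathbf x+\sigma\boldsymbol\zeta$ with $\mathbf x=q^{-1/2}\sum_ig_i\mathbf e_{J_i}$. We use $\bar{\mathbf x}=\mathbb E[\mathbf x\mid\mathbf y]$ in the definition of the norm. Jensen's inequality gives

$$\mathbb E\|\mathbf y-A\bar{\mathbf x}\|\le\xi,\qquad\mathbb E\|\bar{\mathbf x}\|_1\le\sqrt q\le\xi\sqrt{2m}.$$

It remains to show that $\mathbb E\|\bar{\mathbf x}\|^2\le C\xi^2$.

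Let $\tilde{\mathbf x}$ be a conditionally independent copy of $\mathbf x$ given $\mathbf y$, with support $\tilde S$. By the symmetry of the two copies,

$$\mathbb E\|\bar{\mathbf x}\|^2=\mathbb E\,\mathbf x^*\tilde{\mathbf x}\le\mathbb E\sum_{i\in\tilde S}x_i^2.\tag{13}$$

Let $P=\Pr(J_1\in\tilde S)$. If $J_1$ and $\tilde S$ were independent, this event would have probability at most $q\max_i\nu_i\le e^{-L/2}$. Data processing therefore gives

$$PL/2-\log2\le\mathcal I(J_1;\tilde S)\le\mathcal I(J_1;\mathbf y)\le\sqrt L/2,$$

so $P\le2/\sqrt L$.

Indices drawn more than once contribute at most $\Pr(J_1\in\{J_2,\dots,J_q\})\le e^{-L/2}\le\xi^2$ to the right side of (13). Indices drawn once contribute at most

$$\mathbb E[g_1^2\mathbf 1_{J_1\in\tilde S}]\le4wP+\mathbb E[g_1^2\mathbf 1_{g_1^2>4w}]\le8\xi^2+3e^{-w}\le11\xi^2 .$$

Here we used $\mathbb E[g_1^2e^{g_1^2/4}]=2^{3/2}<3$. ∎

*Proof of Theorem 2.* Put $\delta=m\xi/\sqrt{k\ell}$. If $k<m\xi^2$, then $\delta\ge\sqrt{m/k}\ge1$, and any permitted $\mathbf s$ with $\mathbf z=-\sqrt m\,\mathbf s/k$ works. So assume $k\ge m\xi^2$.

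The $\nu$-average of $|\mathbf a_j|_\Sigma^2$ is at most $m$. Choose $j$ with $|\mathbf a_j|_\Sigma^2\le m$, and set

$$f_i=\mathbf a_i^*\Sigma^{-1}\mathbf a_j/\sqrt m,\qquad\mathbf b=\sqrt m\sum_i\nu_if_i\mathbf a_i.$$

As in the proof of (11), $\sum_i\nu_if_i^2\le1$ and $\|\mathbf a_j-\mathbf b\|\le\sigma\sqrt m\le\delta$.

Let $\bar f=\sum_i\nu_i|f_i|\le1$ and $\pi_i=\nu_i(1+|f_i|-\bar f)$. Then $\pi$ is a probability vector with $\pi_i\ge\nu_i|f_i|$ and $\sum_i\pi_i^2/\nu_i\le2$. In particular, $D(\pi\|\nu)\le\log2$.

Draw $k$ independent pairs $(J_t,\theta_t)$, where $J_t\sim\pi$ and $\theta_t=\pm1$ has conditional mean $\nu_if_i/\pi_i$ given $J_t=i$. Put

$$\mathbf c=\sum_{t=1}^k\theta_t\mathbf e_{J_t},\qquad\mathbf d=\mathbf b-\frac{\sqrt m}{k}A\mathbf c.$$

The vector $\mathbf d$ is a sum of independent centered terms. Symmetrization, the comparison of random signs with Gaussian multipliers, and Lemma 4 give

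$$\mathbb E\|\mathbf d\|_\diamond\le C\sqrt{m/k}\;\mathbb E\|\mathbf v_{\pi,k}\|_\diamond\le C\delta .$$

Define $\mathbf s$ by giving each drawn index the sign of its first draw, and then adding undrawn indices with sign $+1$ until $\|\mathbf s\|_0=k$. If index $i$ is drawn $N_i$ times, then $\|\mathbf c-\mathbf s\|^2\le\sum_iN_i(N_i-1)$. Therefore

$$\frac m{k^2}\,\mathbb E\|\mathbf c-\mathbf s\|^2\le m\sum_i\pi_i^2\le2e^{-L/2}\le2\delta^2.$$

Fix an outcome with $\|\mathbf d\|_\diamond+\frac{\sqrt m}k\|\mathbf c-\mathbf s\|\le C\delta$. Apply (12) to $\mathbf d$, and let $\mathbf z=\hat{\mathbf x}+\frac{\sqrt m}k(\mathbf c-\mathbf s)$. The joint support of $\mathbf s$ and $\mathbf z$ has size at most $k+\ell$, and $\|\mathbf z\|\le C\delta$. Moreover,

$$\mathbf a_j-A\Big(\frac{\sqrt m}k\mathbf s+\mathbf z\Big)=(\mathbf a_j-\mathbf b)+(\mathbf d-A\hat{\mathbf x})$$

has norm at most $C\delta$.

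Finally, set $s_j=z_j=0$. This changes the residual by at most $\sqrt m/k+\|\mathbf z\|$, which is at most $C\delta$ because $\xi\ge L^{-1/4}\ge m^{-1/4}$. ∎

## Appendix C

*Proof of Theorem 3(a).* Apply Theorem 2 with both $k$ and $\ell$ replaced by $\lfloor(k-1)/2\rfloor$. We obtain $j$ and a vector $\mathbf x$, supported on a set $T\not\ni j$ of size $k-1$, with $\|\mathbf a_j-A\mathbf x\|\le Cm\xi/k$.

Let $X'$ be a sufficiently large multiple of an admissible signal with support $T$. Then $X=X'+(\mathbf e_j-\mathbf x)\mathbf e_1^*$ is admissible with support $T\cup\{j\}$. The last paragraph of the proof of Lemma 1 gives $\epsilon^\star(A)\le Cm\xi/k$. ∎

*Proof of Theorem 3(b).* Let $m_0=\lceil16k\log k/\log\log k\rceil$ and $\rho=m_0/(2k)$. Since $n=o(m_0^{3/2})$, Appendix A provides an $m_0\times n$ matrix $A_1$ with unit columns and coherence at most $2/\sqrt{m_0}$.

Let $G$ be an $m_0\times n$ matrix with independent $\mathcal N(0,1/m_0)$ entries. For $|T|=2k$ and $d=m_0-2k+1$, Proposition A.3 of [21] gives

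$$\Pr\{\sigma_{\min}(G_T)\le\tau\}\le(em_0\tau/d)^d.$$

The probability that $\sigma_{\min}(G_T)\le\rho^{-1/2}$ for some such $T$ is thus at most

$$n^{2k}(2e/\sqrt\rho)^{k\rho}\le\exp\{3k\log k-(4-o(1))k\log k\}\to0.$$

With probability tending to one, all columns of $G$ also have norm at most two. Fix a $G$ with both properties, and let $A$ be $2^{-1/2}$ times the matrix obtained by stacking $A_1$ on $G/2$.

Let $\mathbf x$ be $2k$-sparse with $|x_j|=1$. If $\|\mathbf x\|\le\sqrt\rho/4$, correlation with the $j$-th column of $A_1$ gives $\|A_1\mathbf x\|\ge1-2\|\mathbf x\|/\sqrt\rho\ge1/2$. Otherwise $\|G\mathbf x\|\ge1/4$. In both cases $\|A\mathbf x\|>1/12$.

If two admissible signals have different supports, their difference has at most $2k$ nonzero rows, one of which has norm at least one. Hence $\|A(X-X')\|>1/12$. At noise level $1/24$, each frame is therefore consistent with only one support. ∎
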